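# The exact price of not knowing the optimal cost: minimax regret for the F-measure on arbitrary streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The F-measure is maximized by cost-sensitive classification, but the right cost is the optimal F-measure itself. On a data stream that may drift, this cost is known only in hindsight. We determine exactly what is lost as a result. Take any binary hypothesis class with at least two non-constant hypotheses, and let the number of positive examples grow. The smallest regret in $F_\beta$ that can be guaranteed with high probability on every stream is an explicit constant $\Delta_\beta$ if the class has finite Littlestone dimension, and 1 otherwise. For the usual F-measure, $\Delta_1=0.1147\ldots$ Our algorithm, **CAST**, approaches this value at a rate that does not depend on the number of negative examples. The lower bound needs only two classifiers and one change of distribution. In contrast, every learner whose regret vanishes on all i.i.d. streams has worst-case regret 1.

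**Keywords:** F-measure, Cost-Sensitive Learning, Online Learning, Theory.

## 1 Introduction

The $F_\beta$-measure [vR74] combines precision and recall, and is a standard criterion when the class of interest is rare, as in fraud detection. It is a ratio of counts rather than a sum of losses. The right decision on one example therefore depends on all the others.

Methods with guarantees fall into two groups. *Batch* methods tune a threshold [ZEPB13] or a cost parameter $t$. The optimal $t$ equals the optimal F-measure [PUG14], so it must be searched for, either on a grid [PUG14] or adaptively, as CONE does [BEF+18]. *Online* methods adjust the threshold or the costs as examples arrive. Consistency for the F-measure is proved in [BFSDH15], and regret bounds for smooth concave metrics in [KWS+24], both for i.i.d. data. The latter approach is developed for test and population utilities in [OM26]. Several cost-sensitive learners are run in parallel in [YYYC17], and a different regret, based on surrogate losses, is bounded in [KNJ14].

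A cost tuned on past data is right only if the future resembles the past. Without that assumption, non-additive objectives can have non-vanishing regret. This is known for ratio objectives in repeated games [MS08], for constrained problems [MTY09, BMS10], and for some confusion-matrix metrics [KWS+24]. These results leave open how much of the best F-measure can be secured on an arbitrary stream. To our knowledge, this was not known even for two competing classifiers. Our contributions are the following:

- We determine the asymptotic high-probability minimax regret for every $\beta>0$ and every binary class with two non-constant hypotheses. It takes only two values, $\Delta_\beta$ and 1. For $\beta\ge1$ the same holds in expectation.
- We give an algorithm that approaches $\Delta_\beta$. It can wrap any online cost-sensitive learner, and its guarantee extends to subgroups, time windows and the multiclass micro F-measure.
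- We show that, given the posterior probabilities, no search over $t$ is needed to reach this value. It suffices to draw $t$ from one explicit distribution.
- We prove that consistency on all i.i.d. streams forces the largest possible worst-case regret.

Section 2 gives the notations and the results we use. Section 3 contains the algorithm and the proofs. Section 4 gives numerical values, and Section 5 concludes.

## 2 Notations and context

Fix $\beta>0$ and put $B=\beta^2$ and $\gamma=B/(1+B)$. The letter $C$ denotes constants that depend only on $\beta$.

### 2.1 The binary setting

In round $i$ the learner sees $x_i$, draws a prediction $\hat y_i\in\{0,1\}$, and then sees $y_i\in\{0,1\}$. The stream may depend on the past, but $y_i$ may not depend on the draw $\hat y_i$. Let $P$, $Q$ and $TP$ count the positive labels, positive predictions and true positives. For $P\ge1$,
$$F=\frac{(1+B)\,TP}{BP+Q}.$$

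The *regret* against a class $\mathcal H$ is $\sup_{h\in\mathcal H}F(h)-F(\text{learner})$, with both terms computed on the whole stream.

A number $R$ is *achievable* if, for every $\delta>0$, there are a learner and an integer $P_0$ such that the regret is at most $R$, with probability at least $1-\delta$, on every fixed finite stream with at least $P_0$ positives. The *minimax regret* $\mathcal V_\beta(\mathcal H)$ is the infimum of the achievable numbers.

### 2.2 The multiclass setting

With labels $\{0,\dots,L-1\}$ and reference class 0, we use the micro F-measure given by the same formula. Here $P$, $Q$ and $TP$ count the rounds with $y\neq0$, with $\hat y\ne0$, and with $\hat y=y\ne0$.

### 2.3 Base results

For $t\in[0,1]$ define
$$\sigma_t(\hat y,y)=(1+B)\mathbf 1[\hat y=y\neq0]-t\,\mathbf 1[\hat y\ne0]-tB\,\mathbf 1[y\ne0],\qquad S_t=\sum_i\sigma_t(\hat y_i,y_i).$$
Then $|\sigma_t|\le1+B$ and
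$$S_t=(F-t)(BP+Q).\tag{1}$$
In the binary case, with $FN$ false negatives and $FP$ false positives,
$$S_t=(1+B)(1-t)P-\big[(1+B-t)\,FN+t\,FP\big].\tag{2}$$
The bracket is the cost-sensitive error of [PUG14, BEF+18], and (1)–(2) are the basis of their reduction.

If $y=1$ with probability $\eta$ and, independently, $\hat y=1$ with probability $\alpha$, then
$$\mathbb E\,\sigma_t=\alpha(u-t)-t\gamma u,\qquad\text{where } u=(1+B)\eta.\tag{3}$$
So the best prediction for the cost $t$ is $\mathbf 1[u>t]$.

The Littlestone dimension of $\mathcal H$ is the largest depth of a complete binary tree of instances in which the labels along every branch agree with some $h\in\mathcal H$.

**Proposition 1** [Lit88]. *If $\mathcal H$ has Littlestone dimension $d<\infty$, a deterministic learner, called SOA, makes at most $d$ mistakes on every stream labeled by a member of $\mathcal H$.*

**Proposition 2** [Vil39]. *A nonnegative supermartingale that starts at 1 stays below $1/\delta$ at all times with probability at least $1-\delta$.*

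## 3 Contributions

Define
$$\Psi(z)=1+z+2\sqrt{\gamma z}\;\frac{z+1}{z-1},\qquad N=\min_{z>1}\Psi(z),\qquad \Delta=\Delta_\beta=\frac1N .$$

**Theorem 1.** *Let $\beta>0$, and let $\mathcal H$ be a binary class containing two distinct non-constant hypotheses. Then*
$$\mathcal V_\beta(\mathcal H)=\begin{cases}\Delta_\beta&\text{if $\mathcal H$ has finite Littlestone dimension,}\\ 1&\text{otherwise.}\end{cases}$$
*For $\beta\ge1$, the same values are obtained when the regret is measured in expectation.*

We first describe the algorithm and prove the inequality on which it rests. We then prove the upper and lower bounds.

### 3.1 CAST algorithm

With $\tau=\sqrt z$ we have
$$\Psi=1+\tau^2+2\sqrt\gamma\Big(\tau+\frac1{\tau-1}+\frac1{\tau+1}\Big),$$
which is strictly convex in $\tau$. Its derivative is positive at $\tau=2$ and equals $2\sqrt2-10\sqrt\gamma$ at $\tau=\sqrt2$. The minimizer $z^\star$ is therefore unique, and
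$$z^\star<4,\qquad z^\star>2\ \text{ if }\beta\ge1,\qquad 2<N\le\Psi(3)\le4+7\sqrt\gamma<11.\tag{4}$$

For $z\geq0$ put
$$\ell(z)=\Big(\frac{(z-1)_+}{z+1}\Big)^2,\qquad U(z)=\frac{4\gamma z}{(N-1-z)^2},$$
with $U(z)=+\infty$ for $z\ge N-1$. By the definition of $N$, we have $\ell\le U$, with equality at $z^\star$.

These two curves reflect opposite risks on examples with $u=\Delta z$. Accepting less than a fraction $\ell(z)$ of them is a mistake if later positives are hard to detect. Accepting more than $U(z)$ is a mistake if later positives are easy to detect. We choose a rule between the two.

Let $b=2$ if $N<7$ and $b=3$ otherwise. Set
$$A(z)=\begin{cases}\ell(z)&z\le b,\\ \min\{1,U(z)\}&z>b,\end{cases}$$
so that $\ell\le A\le\min\{1,U\}$. For a cost $t\in[\Delta,1]$, define
$$v=\frac t\Delta-1,\qquad K=\sup_{z>0}\frac{A(z)(v-z)_+}{z},\qquad \kappa=\frac{NK}\gamma,\qquad c(t)=\frac{v+\kappa}{v+1}.$$

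**CAST** (Cost Aggregation over STreams) receives countably many experts $j$, with positive prior weights $\pi_j$ summing to 1. In each round, expert $j$ proposes a label $h_j$ or abstains. The *deficit* with respect to expert $j$ and cost $t$ is
$$D_{j,t}(\hat y,y)=c(t)\,\sigma_t(h_j,y)-\sigma_{t-\Delta}(\hat y,y),$$
and it is 0 if $j$ abstains.

CAST keeps all cumulative deficits small at once. This is an approachability strategy [Bla56]. It uses the product update of [CMS07] and handles abstentions in the manner of [BM07].

> **Algorithm 1: CAST**
>
> **Input:** $\beta$, an accuracy $\varepsilon\in(0,1]$, experts with prior $\pi$.
>
> Set $\mathcal T=\{\Delta,\Delta+\varepsilon,\dots\}\cap[\Delta,1]$, $\;G=(1+B)(1+12/\gamma)$, $\;\lambda=\varepsilon/(2G)$.
>
> Initialize $W_{j,t}=\pi_j/|\mathcal T|$ for all $j$ and all $t\in\mathcal T$.
>
> **In each round:**
> 1. Receive the proposals of the experts.
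> 2. Draw $\hat y$ from a law $\mu$ that minimizes $\max_y\mathbb E_{\hat y\sim\mu}\sum_{j,t}W_{j,t}D_{j,t}(\hat y,y)$.
> 3. Observe $y$ and multiply each $W_{j,t}$ by $1+\lambda D_{j,t}(\hat y,y)$.

With binary labels, Step 2 is a $2\times2$ game. Once the $c(t)$ are tabulated, a round with $k$ experts takes $O(k/\varepsilon)$ arithmetic operations.

### 3.2 One inequality for all costs

The next lemma is the core of the upper bound. It shows that one acceptance probability controls the deficits for all costs simultaneously.

**Lemma 1.** *For all $t\in[\Delta,1]$ and $u\in[0,1+B]$,*
$$A(u/\Delta)\,(u-t+\Delta)-(t-\Delta)\gamma u\ \ge\ c(t)\big[(u-t)_+-t\gamma u\big].\tag{5}$$
*Moreover, $0\le c(t)\le12/\gamma$ and $c(t)\,t\ge t-\Delta$.*

**Proof.** Put $z=u/\Delta$ and $M=N-1-v\ge0$.

Since $A\le1$ and $A$ vanishes on $[0,1]$, we have $K\le v$. Hence $0\le c(t)\le1+N/\gamma\le12/\gamma$. For $0<z'<v$, the bound $A\le U$ gives
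$$M\,\frac{A(z')(v-z')}{z'}\le\frac{4\gamma M(v-z')}{(M+v-z')^2}\le\gamma .$$
Therefore
$$\kappa M\le N.\tag{6}$$

We have $c(t)t-(t-\Delta)=\Delta\kappa\ge0$. After division by $\Delta$, inequality (5) thus reads
$$A(z)(z-v)+Kz\ge c(t)(z-v-1)_+.$$
For $z\le v+1$ this follows from the definition of $K$. So let $w=z-v-1>0$. We must show that
$$\Theta(\kappa):=A(z)(w+1)+\frac{\gamma\kappa z}{N}-\frac{(v+\kappa)w}{v+1}\ \ge\ 0 .$$
The function $\Theta$ is affine in $\kappa$. Also $\Theta(0)\ge0$, because $A\ge\ell$ and
$$\ell(z)(z-v)-\frac{v(z-v-1)}{v+1}=\frac{z\,(z-1-2v)^2}{(v+1)(z+1)^2}\qquad(z\ge1).\tag{7}$$

*Case 1: $v\le1$.* Then $\kappa=0$, and we are done.

*Case 2: $A(z)=1$.* Then
$$\Theta(\kappa)=\kappa+z\Big[\frac{1-\kappa}{v+1}+\frac{\gamma\kappa}N\Big].$$
This expression is affine in $z$ and nonnegative at $z=0$. At the largest admissible value $z=N/(1-\gamma)$ it equals $\frac{N-\kappa M}{(1-\gamma)(v+1)}$, which is nonnegative by (6).

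*Preparation for the remaining cases.* From now on $v>1$ and $A(z)<1$. Put
$$s=z-2>0,\qquad r=z-3,\qquad n=N-3 .$$
If $N<7$, then $A(z)=U(z)$, so $0<s<n<4$. Otherwise $n\ge4$. In both situations, $\ell(2)\le U(2)$ gives $\gamma\ge n^2/72$. Define
$$U_n(s)=\frac{2+s}{18(1-s/n)^2},\qquad V(s)=\begin{cases}\dfrac{s}{2+2s}&s\le1,\\[2mm] \dfrac14+\dfrac{2r}{13}+\dfrac{r^2}{26}&s>1.\end{cases}$$
For $0<r<7$, expanding in powers of $r$ gives
$$\frac{3+r}{12(1-r/7)^2}\ge\frac14+\frac{13r}{84}+\frac{23r^2}{588}\ge V(s).\tag{8}$$
We use four facts.

(a) *If $N<7$, then $A(z)\ge U_n(s)$.* This follows from $\gamma\ge n^2/72$.

(b) *If $N\ge7$, then $A(z)\ge V(s)$.* For $s\le1$, apply (7) with $v=1$. For $s>1$, the bound $\ell(3)\le U(3)$ gives $\gamma\ge(N-4)^2/48$. Since $N-4<7$, the value $A(z)=U(z)$ is at least the left side of (8).

(c) *$U_4\ge V$ on $(0,4)$.* For $s>1$, write $U_4(s)=\frac8{81}(3+r)(1-r/3)^{-2}$ and use (8). For $s\le1$,
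$$V(s)\le\frac{4+9s}{50}\le\frac{2+2s+7s^2/8}{18}\le U_4(s).$$
The first step is $(3s-2)^2\ge0$. The second is a quadratic inequality with negative discriminant. The third truncates a power series.

(d) *With $\nu=1/n$ and $s\nu<1$,*
$$\partial_\nu U_n(s)=\frac{(2+s)s}{9(1-s\nu)^3}\ge\frac{(2+s)s(1+3s\nu)}9 .$$

*Case 3: $1<v\le b$.* Put $\xi=v-1\in(0,2]$, so that $s=\xi+w$. We have $A=\ell$ on $[0,v]$, and $(1+\zeta)(2+\zeta)^2\ge4(1+\zeta)^2\ge16\zeta$ for $\zeta\ge0$. Hence
$$K=\max_{0\le\zeta\le\xi}\frac{\zeta^2(\xi-\zeta)}{(1+\zeta)(2+\zeta)^2}\le\frac{\xi^2}{64},\qquad\text{so}\qquad \kappa\le k_n\xi^2,\quad k_n=\frac{9(n+3)}{8n^2}.$$
After dropping the term $\gamma\kappa z/N$ from $\Theta$, it suffices to prove $A(z)\ge\varphi(k_n)$, where
$$\varphi(k)=\frac{(1+\xi+k\xi^2)\,w}{(2+\xi)(1+w)} .$$

We first show that $\varphi(1/2)\le V(s)$. For $s\le1$, clearing denominators reduces this to $(1+\xi)w(1+s)\le2+\xi$. That holds because $(1+\xi)w\le1-\xi^2$ and $1+s\le2$.

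For $s>1$, put $\bar c=(1+\xi+\xi^2/2)/(2+\xi)$. Since $\xi\le2$,
$$\frac w{1+w}\le\frac{1+w}4=\frac{2-\xi+r}4,\qquad \bar c\le\frac12+\frac{3\xi}8,\qquad \bar c\,\frac{2-\xi}4=\frac14-\frac{\xi^3}{8(2+\xi)}\le\frac14-\frac{\xi^3}{32}.$$
Consequently
$$\varphi(1/2)-V(s)\le-\frac{\xi^3}{32}+\frac3{32}\Big(\xi-\frac4{13}\Big)r-\frac{r^2}{26}\le-\frac{\xi^3}{32}+\frac{13}2\Big(\frac3{32}\Big)^2\Big(\xi-\frac4{13}\Big)_+^2 .$$
The AM–GM inequality gives $(\xi-4/13)_+^2\le13\xi^3/27$. The right side is then at most $(169-192)\xi^3/6144<0$.

If $N\ge7$, then $k_n\le k_4<1/2$, and (b) completes the case.

If $N<7$, fix $\xi$ and $w$, and let $\nu$ increase from $1/4$ to its actual value. Using $1+6\nu\le10\nu$, $\;\xi^2w\le4s^3/27$ and $(2+s)^2\ge8s$, we get
$$\partial_\nu\varphi(k_n)=\frac98\,\frac{(1+6\nu)\,\xi^2w}{(2+\xi)(1+w)}\le\frac{5\nu s^3}{3(2+s)}\le\frac5{24}(2+s)\nu s^2 .$$
By (d), this is at most $\partial_\nu U_n(s)$. Facts (a) and (c) now give
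$$A(z)-\varphi(k_n)\ge U_4(s)-\varphi(k_4)\ge U_4(s)-V(s)\ge0.$$

*Case 4: $v>b$.* Here $A(z)=U(z)<1$, so $M>0$. By (6) and $\Theta(0)\ge0$, it suffices to prove $\Theta(N/M)\ge0$. This is equivalent to
$$A(z)+\frac{M-w+\gamma z}{M(w+1)}\ge1.\tag{9}$$

Suppose $N\ge7$. Then $v>3$, $z>4$ and $w+1<r$. From $U(z)<1$ we get $N-4-r>4\sqrt\gamma$, so $r<3\sqrt\gamma$ by (4). Thus
$$w<3\sqrt\gamma-1\le4\gamma\le\gamma z.$$
By (b), the left side of (9) is at least $\frac14+\frac{2r}{13}+\frac1r\ge\frac14+2\sqrt{2/13}>1$.

Suppose $N<7$. Then $v>2$, so $M<n$ and $1<w+1<s$. Also $M-w=n+1-s$. By (a), the left side of (9) is at least
$$U_n(s)+\frac1s-\nu\,\frac{s-1}s .$$
By (d), the derivative of this expression in $\nu$ is at least $s/3-s/4>0$. The expression is therefore at least its value at $\nu=1/4$, which is $U_4(s)+\frac5{4s}-\frac14$. The convex function $U_4$ lies above its tangent at $s=4/3$, namely $\frac{7s}{16}-\frac16$. The total is thus at least $\frac{\sqrt{35}}4-\frac5{12}>1$. □

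### 3.3 The upper bound

**Theorem 2.** *In the binary or multiclass setting, the following holds with probability at least $1-\delta$, simultaneously for all times and all experts $j$. Let $I$ be the set of past rounds in which $j$ did not abstain, and suppose that $I$ contains $P\ge1$ positives. With both F-measures computed on $I$,*
$$F(\mathrm{CAST})\ \ge\ F(h_j)-\Delta_\beta-C\Big(\varepsilon+\frac1{\varepsilon P}\ln\frac2{\varepsilon\pi_j\delta}\Big).$$

**Proof.** Fix a round and any law for $y$. Let $\eta$ be the largest probability of a nonzero label, let $\eta_+=\Pr(y\ne0)\ge\eta$, and put $u=(1+B)\eta$. Predict the most likely nonzero label with probability $A(u/\Delta)$, and predict 0 otherwise. For every proposal $h_j$,
$$\mathbb E\,\sigma_t(h_j,y)\le(u-t)_+-t\gamma u-tB(\eta_+-\eta).$$
On the other hand, $\mathbb E\,\sigma_{t-\Delta}(\hat y,y)$ equals the left side of (5) minus $(t-\Delta)B(\eta_+-\eta)$. Lemma 1 therefore gives $\mathbb E D_{j,t}\le0$ for all $j$ and $t$. By the minimax theorem, the game in Step 2 has value at most 0.

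Since $|D_{j,t}|\le G$, the weights stay positive. Thus $\sum_{j,t}W_{j,t}$ is a nonnegative supermartingale that starts at 1. Apply Proposition 2, together with $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. With probability at least $1-\delta$, at all times and for all $j$ and $t$,
$$\sum_{I}D_{j,t}\le\lambda\sum_ID_{j,t}^2+\frac1\lambda\ln\frac2{\varepsilon\pi_j\delta}.\tag{10}$$

We may assume $F(h_j)>\Delta$. The number $Q_j$ of nonzero proposals of $j$ is then at most $(1+B)P/\Delta$. A deficit vanishes when $y=\hat y=h_j=0$. Hence, with all counts taken on $I$,
$$\sum_ID_{j,t}^2\le G^2(P+Q+Q_j)\le C(BP+Q).$$

Choose the largest $t\in\mathcal T$ with $t\le F(h_j)$. By (1), $S_t(h_j)\ge0$, and so
$$\sum_ID_{j,t}\ge-S_{t-\Delta}(\mathrm{CAST})=\big(t-\Delta-F(\mathrm{CAST})\big)(BP+Q).$$
Insert this in (10), divide by $BP+Q$, and use $t\ge F(h_j)-\varepsilon$. □

Experts that abstain outside a subgroup or a time window give the guarantee on that subgroup or window. Theorem 2 also turns CAST into a wrapper.

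**Corollary 1.** *In the binary setting, run one online cost-sensitive learner for each $t\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1]$, and use these learners as experts with a uniform prior. Suppose that the cost-sensitive error of each exceeds that of every $h\in\mathcal H$ by at most $E$. With probability at least $1-\delta$, the regret of CAST is at most*
$$\Delta_\beta+\frac{E}{\beta^2P}+C\Big(\varepsilon+\frac1{\varepsilon P}\ln\frac2{\varepsilon\delta}\Big).$$

**Proof.** Given $h$, take the largest grid point $t\le F(h)$. By (1) and (2), the learner with cost $t$ has $S_t\ge-E$. Its F-measure is thus at least $t-E/(BP)$. Apply Theorem 2. □

The term $E/(\beta^2P)$ plays the role of the vertical offset of the cones in [BEF+18].

**Corollary 2.** *Let $\mathcal H$ have Littlestone dimension $1\le d<\infty$. With suitable experts, and with probability at least $1-\delta$, the regret of CAST is at all times at most*
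$$\Delta_\beta+C\Big(\varepsilon+\frac{d\ln(P+d)+\ln(2/(\varepsilon\delta))}{\varepsilon P}\Big).$$
*In particular, $\mathcal V_\beta(\mathcal H)\le\Delta_\beta$.*

**Proof.** We adapt the experts of [BPS09, HMR+23]. Indexing their updates by mistakes rather than by rounds removes the dependence on the length of the stream.

An expert is a tuple $J=(j_1,\dots,j_d)$ of positive integers, with prior $\pi_J=\prod_k\frac1{j_k(j_k+1)}$. It keeps a list of examples, initially empty. It predicts as SOA would after reading that list, and arbitrarily if the list is inconsistent with $\mathcal H$. At its $k$-th mistake, it appends the current example if $k$ occurs in $J$.

Fix the stream so far and $h\in\mathcal H$ with $F(h)>\Delta$. Then $h$ makes $E_h\le CP$ mistakes. Consider the run that appends an example exactly when it errs and $h$ does not. Its list is labeled by $h$, and SOA errs on every entry. By Proposition 1, the list has at most $d$ entries.

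This run therefore makes at most $E_h+d$ mistakes. It coincides with an expert $J$ whose entries are at most $E_h+d+1$, where unused entries are set to that value. Hence $\ln(1/\pi_J)\le Cd\ln(P+d)$.

This expert errs on at most $d$ rounds where $h$ is right. By (1) and (2) with $t=F(h)$, its F-measure is at least $F(h)-(1+B)d/(BP)$. Apply Theorem 2. □

The regret is at most 1. Letting $\delta\to0$ thus gives the upper bound of Theorem 1 in expectation as well.

### 3.4 The lower bound

Take two distinct non-constant hypotheses. We can name them $h_1,h_2$ and choose instances $x_a,x_b,x_c$ so that
$$h_1(x_a)=1,\qquad h_2(x_a)=0,\qquad h_1(x_b)=0,\qquad h_2(x_c)=1 .$$
Put
$$u=\Delta z^\star,\qquad p=\frac{u-\Delta}{u+\Delta},\qquad g=\frac{1-\Delta-u}2>0,\qquad q=\frac{\gamma u}g .$$
The equality $\ell(z^\star)=U(z^\star)$ becomes
$$\alpha^\star:=p^2=\frac{q\Delta}g.\tag{11}$$
Since $N\ge2\sqrt{\gamma z^\star}/p$ and $z^\star<4$, we have $\gamma u\le p\sqrt{\gamma z^\star}/2<p$. Since $g<1$, we also have $\gamma u<q$.

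Fix $0<u_0\le(u-\Delta)/2$ and a large $m$. We define two random streams. Both begin with $m$ copies of $x_a$, whose labels are independent with mean $u/(1+B)$. They continue as follows.

- The **hard** stream appends $\lfloor m(p-\gamma u)/(\gamma u_0)\rfloor$ copies of $x_b$, whose labels are independent with mean $u_0/(1+B)$.
- The **easy** stream appends $\lfloor m(q-\gamma u)/(1+B)\rfloor$ positive copies of $x_c$.

Let $\alpha$ be the fraction of the first $m$ rounds in which the learner predicts 1. Its law is the same for both streams. Below, $o(1)$ denotes a term that tends to 0 in probability as $m\to\infty$, uniformly over learners.

**Lemma 2.** *Define*
$$r_1(\alpha)=\frac u{1+p}-\frac{u\alpha}{p+\alpha},\qquad r_2(\alpha)=\frac{(g+\Delta)\,\alpha}{q+\alpha}.$$
*On the hard stream, the regret is at least $\min\{r_1(\alpha),\frac u{1+p}-u_0\}-o(1)$. On the easy stream, it is at least $r_2(\alpha)-o(1)$. Moreover, $r_1(\alpha^\star)=r_2(\alpha^\star)=\Delta$.*

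**Proof.** In a phase with label mean $\eta$, the sums $\sum(y_i-\eta)$ and $\sum\hat y_i(y_i-\eta)$ are martingales with variance $O(m)$. Both are therefore $o(m)$.

On the hard stream, $BP/m=p+o(1)$, so $F(h_1)=u/(1+p)+o(1)$. If the learner predicts 1 in $\alpha'm$ rounds of the second phase, its F-measure is
$$\frac{u\alpha+u_0\alpha'}{p+\alpha+\alpha'}+o(1)\le\max\Big\{\frac{u\alpha}{p+\alpha},\,u_0\Big\}+o(1).$$

On the easy stream, $F(h_2)=(q-\gamma u)/q+o(1)=1-g+o(1)$. The learner does best by predicting 1 throughout the second phase. Since $1-g-u=g+\Delta$, its F-measure is at most
$$\frac{u\alpha+(1-g)q}{\alpha+q}+o(1)=1-g-r_2(\alpha)+o(1).$$

Finally, (11) gives $r_1(\alpha^\star)=u(1-p)/(1+p)=\Delta$ and $r_2(\alpha^\star)=\Delta$. □

**Proof of Theorem 1.** The upper bounds are Corollary 2 and the trivial bound 1.

*Lower bound in probability.* The function $r_1$ decreases and $r_2$ increases. Also $\frac u{1+p}-u_0=\frac{u+\Delta}2-u_0\ge\Delta$. So the regret is at least $\Delta-o(1)$ on the hard stream when $\alpha\le\alpha^\star$, and on the easy stream when $\alpha\ge\alpha^\star$. One of these two events has probability at least $1/2$.

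The number of positives tends to infinity in probability. Fix $R<\Delta$, $P_0$ and a learner. Averaging over the labels, for large $m$, gives a fixed stream with at least $P_0$ positives on which the regret exceeds $R$ with probability greater than $1/4$. Hence $\mathcal V_\beta(\mathcal H)\ge\Delta$.

*Lower bound in expectation.* If $\beta\ge1$, then (4) and (11) give $q^2/p^2=\gamma z^\star>1$. In the variable $\chi=\alpha/(p+\alpha)$, the function $r_1$ is affine and decreasing, while
$$r_2=\frac{(g+\Delta)\,p\chi}{q-(q-p)\chi}$$
is convex and increasing. Choose $\theta\in(0,1)$ so that $\theta r_1+(1-\theta)r_2$ has derivative 0 at $\alpha^\star$. By convexity in $\chi$, this function is at least $\Delta$ everywhere.

By Lemma 2, the regret on the hard stream is at least $r_1(\alpha)-u_0-o(1)$. Playing the hard stream with probability $\theta$, and the easy one otherwise, forces an expected regret of at least $\Delta-u_0-o(1)$. Average over the streams as before, and let $u_0\to0$.

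*Infinite Littlestone dimension.* Follow a branch of a Littlestone tree of depth $m$, using independent labels of mean $\eta>0$. Some $h\in\mathcal H$ makes no mistake, so its F-measure is 1. The learner has $TP=\eta Q+o(m)$ and $P=\eta m+o(m)$, so its F-measure is at most $(1+B)\eta+o(1)$. Let $\eta\to0$. □

**Remark.** The lower bound $\Delta$ persists if the learner is told the probability of each label before predicting. It also persists if the length of the stream is known, since the shorter stream can be padded with negatives that its comparator rejects.

What the learner lacks is the cost. Suppose it is told $t=\sup_hF(h)>0$ in advance. It can then run CAST with the deficits $\sigma_t(h_j,y)-\sigma_t(\hat y,y)$ for this single $t$. By (3), the prediction $\mathbf 1[u>t]$ makes their expectations nonpositive. The proofs of Section 3.3 then give vanishing regret for every class of finite Littlestone dimension, with constants that also depend on $t$.

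### 3.5 Two consequences for cost tuning

The function $u\mapsto A(u/\Delta)$ is nondecreasing and left-continuous, and it goes from 0 to 1 on $[0,1]$. It therefore equals $\Pr(t<u)$ for a random cost $t$ whose law depends only on $\beta$. Drawing this cost afresh for each prediction gives a rule that needs no tuning. In the next statement, F-measures are computed from expected counts.

**Proposition 3.** *Let $\hat\eta$ be a measurable function with values in $[0,1]$, and predict 1 with probability $A((1+B)\hat\eta(x)/\Delta)$. For every distribution with posterior $\eta(x)$ and $\Pr(y=1)>0$, and for every classifier $h$, this rule satisfies*
$$F\ \ge\ F(h)-\Delta_\beta-C\,\frac{\mathbb E|\eta(x)-\hat\eta(x)|}{\Pr(y=1)} .$$
*In particular, with $\hat\eta=\eta$, one classifier is within $\Delta_\beta$ of optimal under every covariate shift. No rule that depends only on the value $\eta(x)$ achieves a smaller constant on all distributions.*

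**Proof.** We may assume $t=F(h)>\Delta$. Given $x$, the expectation of $c(t)\sigma_t(h(x),y)-\sigma_{t-\Delta}(\hat y,y)$ is affine in $\eta(x)$, with slope at most $2G$ in absolute value. By Lemma 1, it is nonpositive when $\eta(x)=\hat\eta(x)$. Integrating over $x$ and applying (1) gives the bound.

For optimality, regard the hard and easy streams as two distributions. Let $\alpha$ be the probability with which the rule predicts 1 at the posterior $u/(1+B)$. The computation in Lemma 2 gives a loss of at least $\Delta$ on one of them. □

Online tuning methods aim at a different property. Call a learner *consistent* if the positive part of its regret tends to 0 in probability on every i.i.d. stream with $\Pr(y=1)>0$.

**Proposition 4.** *Let $\mathcal H$ be as in Theorem 1. For every consistent learner and every $R<1$, there are streams with arbitrarily many positives on which its regret exceeds $R$ with probability arbitrarily close to 1.*

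**Proof.** Play the first phase of Section 3.4, now with a small $u>0$. On this i.i.d. stream, $F(h_1)=u/(\gamma u+1)+o(1)$, while the learner obtains $u\alpha/(\gamma u+\alpha)+o(1)$. Consistency forces $\alpha=1-o(1)$.

Now append $\lfloor m\sqrt u/(1+B)\rfloor$ positive copies of $x_c$. Then $F(h_2)\ge1-\sqrt u-o(1)$, while the learner obtains at most $u+\sqrt u+o(1)$. Take $u$ small and average over the labels. □

## 4 Numerical values

We report no experiments. The following values are obtained from the formulas above.

| $\beta$ | $z^\star$ | $\Delta_\beta$ |
|---|---|---|
| 1/2 | 2.219 | 0.148 |
| 1 | 2.467 | 0.115 |
| 2 | 2.603 | 0.099 |

For $F_1$, the rule of Proposition 3 never predicts 1 when $\eta\le0.057$, and always does when $\eta\ge0.268$. At the critical posterior $\eta\approx0.142$, it predicts 1 with probability about 0.18.

The worst case does not require extreme imbalance. For $F_1$ and $u_0=(u-\Delta)/2$, the hard stream has about 17 negatives per positive, and the easy stream about 3.

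Randomization is necessary in Proposition 3. Take $F_1$ and a deterministic function of $\eta$.

- If it rejects $\eta=0.15$, it loses $0.3/1.15>1/4$ on the population where $\eta\equiv0.15$.
- If it accepts $\eta=0.15$, mix $\eta=0.15$ and $\eta=1$ in proportion 5 to 1. It then loses at least $2/2.75-3.5/7.75>1/4$.

Every fixed cost thus loses more than twice $\Delta_1$ in the worst case.

## 5 Conclusion

On arbitrary streams with many positives, not knowing the optimal cost has an exact price. For every class of finite Littlestone dimension with two non-constant hypotheses, this price is $\Delta_\beta$, about 11.5 points of $F_1$. CAST approaches it, and when posteriors are known a fixed distribution of costs attains it.

Three questions remain open. For $\beta<1$, we have only an upper bound on the minimax *expected* regret. We have not determined the value when the number of positives is known in advance, or when the stream is promised to be nearly balanced. Finally, the exact trade-off between regret on i.i.d. streams and regret on arbitrary streams is unknown.
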